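\documentclass[aps,pre,amsmath,amsfonts,amssymb,nofootinbib]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\cH{\mathcal{H}}
\def\B{\mathcal{B}}
\def\M{\mathcal{M}}
\def\dd{{\rm d}}
\def\re{{\rm Re}\,}
\def\bt{\langle t\rangle}
\def\hw{\widehat{w}}
\def\pf{\noindent\textit{Proof.} }
\def\epf{\hfill$\square$\medskip}

\begin{document}

\title{The band-center singularity on the Bethe lattice: a non-perturbative approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a chain, random hopping amplitudes make the density of states diverge at the center of the band. We determine what replaces this Dyson singularity on the Bethe lattice of degree $k+1\ge3$. The amplitudes are i.i.d.\ and bounded, and their modulus has a density $x^{a-1}\ell(x)$, where $a>0$ and $\ell$ has bounded variation and a positive limit at $0$. The disorder is not assumed to be weak. We prove that the leading non-analytic term of the density of states at $E=0$ is proportional to $|E|^\beta$, with $\beta=(k+1)a/2-1$ and an additional logarithm when $\beta$ is an even integer, and we identify its amplitude. For $a=1$ this proves the cusp conjectured by Bapst and Semerjian when $k=2,3,4$, and gives the corrected form of their conjecture for all larger $k$. For constant $\ell$ we also compute the integrated density of states, on a logarithmic energy scale, in the strong disorder limit $a\to0$.
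\end{abstract}

\maketitle

\section{Introduction}

When the disorder of a tight-binding model on a bipartite lattice affects only the hopping amplitudes, the spectrum is symmetric and the energy $E=0$ plays a special role. Dyson~\cite{Dyson} discovered that on a chain the density of states diverges there as $1/(|E|\,|\ln|E||^3)$. This behavior hardly depends on the law of the disorder~\cite{ER}, and its integrated form has been proved in great generality~\cite{KV}. In two dimensions a weaker divergence is predicted~\cite{Gade,MDH}. The general regularity theory says nothing on this question, because the Wegner estimate for random hopping~\cite{KN} degenerates precisely at $E=0$.

The natural mean-field version of Dyson's problem is set on the Bethe lattice~\cite{ACTA}, the regular tree of degree $k+1$. Bapst and Semerjian met it in their study of Lifshitz tails~\cite{BS}. For amplitudes with a finite positive density at the origin they observed a cusp, and conjectured (Sec.~II~C and Appendix~A of~\cite{BS}) that
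\beq
\rho(E)=\rho(0)-\alpha|E|^{\frac{k-1}{2}}+o\big(|E|^{\frac{k-1}{2}}\big)\ ,\qquad\alpha>0\ .
\label{conj}
\eeq
They checked this numerically for $k=2,3,4$. They obtained the exponent by assuming that the cavity equation at zero energy has a solution with a power-law tail, and that a small imaginary energy only cuts off this tail. They then replaced the imaginary energy by a real one, and pointed out that this last step lacks a justification.

There are two obstacles to a proof. First, the cavity equation at $E=0$ is not a contraction: it is unchanged when the fields are multiplied by a constant on one sublattice and divided by it on the other. On the chain the logarithm of the field performs a random walk along this neutral direction, and has no limit law. Second, information on the imaginary axis does not control the density of states at real energies. Regularity results for the density of states on the Bethe lattice have been obtained for diagonal disorder by perturbing a solvable case, namely Cauchy disorder~\cite{AK}, no disorder~\cite{Klein}, or infinite disorder~\cite{Kam}. The conjecture (\ref{conj}) has no small parameter.

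In this paper we overcome both obstacles, for every $k\ge2$ and for bounded amplitudes whose density is a power times a function of bounded variation. We first show, by a counting argument on dimers, that the law of the cavity field does not broaden when $k\ge2$. We then relate the linearized cavity equation to a stationary Markov chain, which proves its invertibility without any explicit knowledge of the solution. This allows us to reach real energies. Finally we show that the response of the cavity field to the energy is less singular than the local effect identified in~\cite{BS}.

Several ingredients come from earlier work. Linearizing a functional equation for the transform of the cavity law is the method of Acosta and Klein~\cite{AK,Klein}, where the invertibility follows from an explicit diagonalization. The zero-energy limit of the cavity equation, which is the monomer-dimer recursion~\cite{HL}, was studied on unweighted Galton-Watson trees by Bordenave, Lelarge and Salez~\cite{BLS}, who computed the atom at $0$. Coste and Salez~\cite{CS} then gave a criterion for extended states at $0$ in that setting. We are not aware of a previous rigorous determination of the singularity of the random hopping model for any $k\ge2$.

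Section~\ref{sec_def} defines the model and states the results. Section~\ref{sec_imag} treats imaginary energies and Sec.~\ref{sec_cont} the continuation to real ones. The singularity is extracted in Sec.~\ref{sec_exp}, and the strong disorder limit is solved in Sec.~\ref{sec_strong}. We conclude in Sec.~\ref{sec_concl}. Two elementary computations are left to the Appendices.

\section{Definitions and results}
\label{sec_def}

\subsection{The random hopping model}

Throughout the paper $k\ge2$. On the infinite tree of degree $k+1$ we consider the operator $(H\varphi)_i=\sum_{j\in\partial i}J_{ij}\varphi_j$, where the real amplitudes $J_{ij}=J_{ji}$ are i.i.d.\ copies of a variable $J$. We make the following assumption.
\begin{itemize}
\item[(H)] $|J|$ takes its values in $(0,1]$ and has the density $x^{a-1}\ell(x)$, where $a>0$ and $\ell$ has bounded variation on $(0,1]$.
\end{itemize}
We write $\ell_0=\ell(0^+)$, which is allowed to vanish. The uniform law on $[-1,1]$ has $a=1$ and $\ell=1$. We set
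\beq
w=J^2\ ,\qquad b=\frac a2\ ,\qquad\gamma=(k+1)b\ ,\qquad\beta=\gamma-1\ .
\eeq

The density of states $\rho$ is the average of the spectral measure of $H$ at a vertex. It is an even probability measure, and it is the limiting eigenvalue distribution of the same model on random regular graphs~\cite{BL}. We parametrize complex energies by a number $\eta$ with $\re\eta>0$, and define
\beq
G(\eta)=\int\frac{\rho(\dd E)}{\eta+iE}=\E\,\langle0|(\eta+iH)^{-1}|0\rangle\ .
\eeq
Real $\eta$ thus corresponds to imaginary energy. On an interval of the imaginary axis to which $G$ extends continuously, $\rho$ has the density $\rho(E)=\pi^{-1}\re G(-iE)$.

The cavity field $g_\eta$ is the diagonal element of $(\eta+iH)^{-1}$ at the root of the $k$-ary tree. It satisfies $\re g_\eta>0$ and $|g_\eta|\le1/\re\eta$, and it is positive for real $\eta$. Let $w_i$ and $g^{(i)}$ be independent copies of $w$ and $g_\eta$, and $y_i=w_ig^{(i)}$. The Schur complement formula gives the usual recursion~\cite{ACTA}
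\beq
g_\eta\overset{\rm d}{=}\frac1{\eta+y_1+\dots+y_k}\ ,\qquad
G(\eta)=\E\,\frac1{\eta+y_1+\dots+y_{k+1}}\ .
\label{rde}
\eeq

\subsection{The density of states near the band center}

Our first result says that the singular part of $G$ is obtained by freezing the cavity fields at zero energy.

\begin{theorem}
\label{th1}
Assume (H). As $\eta\downarrow0$, $g_\eta$ converges in law to a variable $g_0\in(0,\infty)$. It solves the first equation of (\ref{rde}) with $\eta=0$, and $\E[g_0^s]<\infty$ for $|s|<kb$. Let $\Sigma$ be the sum of $k+1$ independent copies of $wg_0$, where $w$ and $g_0$ are independent. There exist $r,\delta>0$ and a real polynomial $\Pi$ with $\Pi(0)=0$ such that
\beq
G(\eta)=\E\,\frac1{\eta+\Sigma}+\Pi(\eta)+O\big(|\eta|^{\beta+\delta}\big)
\label{frozen}
\eeq
uniformly in the half-disc $\Omega=\{\re\eta>0,\ |\eta|<r\}$. Moreover $G$ extends continuously to $\overline\Omega\setminus\{0\}$.
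\end{theorem}

The main result follows from it. Define
\beq
A=\frac1{\Gamma(\gamma)}\left(\frac{\ell_0\,\Gamma(b)}2\,\E\big[g_0^{-b}\big]\right)^{k+1}\ .
\label{amp}
\eeq
This constant is finite, and it is positive if and only if $\ell_0>0$.

\begin{theorem}
\label{th2}
Assume (H). Near $0$ the measure $\rho$ has a density, which is continuous for $E\ne0$. As $E\to0$,
\beq
\rho(E)=\rho_{\rm reg}(E)+
\begin{cases}
-\dfrac{A+o(1)}{2\sin(\pi\beta/2)}\,|E|^\beta&\text{if }\beta\notin\{0,2,4,\dots\}\ ,\\[3mm]
(-1)^{\beta/2}\,\dfrac{A+o(1)}\pi\,E^\beta\ln\dfrac1{|E|}&\text{if }\beta\in\{0,2,4,\dots\}\ .
\end{cases}
\label{main}
\eeq
If $\beta\le0$ then $\rho_{\rm reg}=0$. If $\beta>0$ then $\rho_{\rm reg}$ is an even polynomial of degree less than $\beta$, and $\rho_{\rm reg}(0)=\pi^{-1}\E[1/\Sigma]\in(0,\infty)$.
\end{theorem}

Let us spell out three consequences.
\begin{itemize}
\item For $\ell_0>0$ there is a transition at $a_{\rm c}=2/(k+1)$. The density of states at $E=0$ is finite for $a>a_{\rm c}$. It diverges logarithmically for $a=a_{\rm c}$, and as a power for $a<a_{\rm c}$. It never has Dyson's form.
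\item For $a=1$ and $\ell_0>0$ one has $\beta=(k-1)/2$. The conjecture (\ref{conj}) is therefore true for $k=2,3,4$, with $\alpha=A/(2\sin(\pi\beta/2))$. For $k=5$ it must be replaced by $\rho(E)-\rho(0)\sim-(A/\pi)E^2\ln(1/|E|)$. In general the leading non-analytic term is a negative multiple of $|E|^{(k-1)/2}$ for $k\equiv2,3,4$ modulo $8$. It is a positive multiple for $k\equiv6,7,0$, and it carries a logarithm for $k\equiv1,5$.
\item If $|J|$ has a density of bounded variation which vanishes near $0$, then (H) holds for every $a$, with $\ell_0=0$. Hence $\rho(E)$ has a Taylor expansion to all orders at $0$. In this sense the absence of singularity expected in~\cite{BS} for such laws is confirmed.
\end{itemize}

\subsection{The limit of strong disorder}

When $a$ is small, most eigenvalues are exponentially close to $0$ on the scale $1/a$. Their distribution can then be computed in terms of the polynomial
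\beq
I(u,v)=u^{k+1}+v^{k+1}+(k+1)(1-u)(1-v)\ .
\label{defI}
\eeq

\begin{theorem}
\label{th3}
Let $\P[|J|\le x]=x^a$ for $x\in[0,1]$. For every fixed $\lambda>0$,
\beq
\lim_{a\to0}\rho\big([-e^{-2\lambda/a},e^{-2\lambda/a}]\big)=z^{k+1}\ .
\eeq
Here $z$ is the unique number in $(0,1)$ such that
\beq
2\lambda=\int_z^1\frac{\dd u}{u+v^k-1}\ ,
\label{quad}
\eeq
where $v=v(u,z)$ is the largest real root of $I(u,v)=1+z^{k+1}$.
\end{theorem}

If one sets $k=1$ in these formulas, then $u+v-1=z$ and $z=1/(1+2\lambda)$. The mass of $[-E,E]$ becomes $(1+a\ln(1/E))^{-2}$, which is Dyson's law.

In the proofs $C$ denotes a constant that may change from line to line and depends neither on $\eta$ nor on the variable $t>0$ introduced below. We write $\bt=1+t$.

\section{The cavity field at imaginary energies}
\label{sec_imag}

\subsection{Tightness}

\begin{lemma}
\label{l_tight}
The family $\{\ln g_\eta:0<\eta\le1\}$ is tight.
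\end{lemma}

\pf Since $\eta/(k+1)\le g_\eta\le1/\eta$, it is enough to consider a sequence $\eta_n\downarrow0$ along which $g_{\eta_n}$ converges in law on $[0,\infty]$ to some $g$. Put $u=\P[g<\infty]$ and $v=\P[g=0]$, so that $v\le u$. The limit solves (\ref{rde}) with $\eta=0$, and $w>0$ almost surely, hence
\beq
v=1-u^k\ ,\qquad u=1-v^k\ .
\label{KS}
\eeq
These are the Karp-Sipser equations~\cite{KaSi,BLS}. We must show that $(u,v)=(1,0)$. The only other possibility is $0<u,v<1$, which we now assume.

We first show that any such solution of (\ref{KS}) satisfies
\beq
I(u,v)<1\ .
\label{Iless}
\eeq
Let $q=(1-u)(1-v)/(uv)$. By (\ref{KS}), $q=(uv)^{k-1}$ and $I(u,v)=1+uv(kq-1)$. The inequality between arithmetic and geometric means gives
\[
u=(1-v)(1+v+\dots+v^{k-1})\ge k(1-v)v^{(k-1)/2}\ ,
\]
and similarly with $u$ and $v$ exchanged. The product of the two inequalities reads $1\ge k^2q^{3/2}$. Thus $kq\le k^{-1/3}<1$, which proves (\ref{Iless}).

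We now derive the opposite inequality. For $\eta=\eta_n$ consider the dimer probabilities $x_i=y_i/(\eta+y_1+\dots+y_{k+1})$. Their sum is at most $1$, so $(k+1)\E[x_1]\le1$. With $g'=1/(\eta+y_2+\dots+y_{k+1})$ one has
\[
x_1=\frac{w_1g^{(1)}g'}{1+w_1g^{(1)}g'}\ .
\]
This expression is symmetric in $g^{(1)}$ and $g'$, which are i.i.d.\ and independent of $w_1$.

Let $\tau_n\to\infty$ so slowly that $\eta_n\le\tau_n^{-2}$ and that, for $j=1,2$, $\P[g_{\eta_n}\le\tau_n^j]\to u$ and $\P[g_{\eta_n}\le\tau_n^{-j}]\to v$. Let $\theta_n$ be either $\tau_n^2$ or $\tau_n^{-1}$. With probability tending to one, no $g^{(i)}$ lies in $(\theta_n/\tau_n,\theta_n]$. If in addition some $g^{(i)}$ exceeds $\theta_n$, then
\[
\sum_ix_i\,\I(g^{(i)}>\theta_n)\ge1-\frac{k+1}{\tau_n\min_iw_i}\ .
\]
We take expectations, and use the symmetry of $x_1$ for the second choice of $\theta_n$. This gives
\[
(k+1)\,\E[x_1\I(g^{(1)}>\tau_n^2)]\to1-u^{k+1}\ ,\qquad
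(k+1)\,\E[x_1\I(g'>\tau_n^{-1})]\to1-v^{k+1}\ .
\]
The two events are independent, so the probability of their intersection tends to $(1-u)(1-v)$. As $0\le x_1\le1$, inclusion-exclusion yields
\[
1\ge(1-u^{k+1})+(1-v^{k+1})-(k+1)(1-u)(1-v)\ .
\]
This says that $I(u,v)\ge1$, in contradiction with (\ref{Iless}).\epf

\subsection{Bounds on the moments}

For $t>0$ define
\beq
F_\eta(t)=\E\,e^{-twg_\eta}\ ,\qquad\Phi_\eta(t)=\E\,e^{-t/g_\eta}\ ,
\eeq
with $w$ independent of $g_\eta$. Both have modulus at most $1$. By (\ref{rde}),
\beq
\Phi_\eta=e^{-\eta t}F_\eta^k\ ,\qquad G(\eta)=\int_0^\infty e^{-\eta t}F_\eta(t)^{k+1}\,\dd t\ .
\label{GF}
\eeq
We fix $c=\min(b,3/4)$ and put $\hw(\zeta)=\E\,e^{-\zeta w}$. Appendix~\ref{app_w} derives from (H) the bounds
\beq
\hw(t)\le Ct^{-b}\quad(t>0)\ ,\qquad
|\hw(\zeta)|\le C|\zeta|^{-c}\quad(\re\zeta\ge0)\ ,\qquad
|\E\,w^{-i\xi}|\le\frac C{1+|\xi|}\quad(\xi\in\mathbb R)\ .
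\label{wb}
\eeq
The next lemma turns smallness of $F_\eta$ at large $t$ into a power-law decay. We shall use it for real $\eta$ now, and for complex $\eta$ later.

\begin{lemma}
\label{l_mom}
Let $\re\eta>0$ and $|\eta|\le1$. Suppose either that $\eta$ is real, $d=b$ and $d<s<kd$, or that $d=c$ and $d<s<\min(1,kd)$. There is $\epsilon>0$, independent of $\eta$ and $t_0$, with the following property. If $|F_\eta(t)|\le\epsilon$ for all $t\ge t_0$, then
\[
\E|g_\eta|^{\pm s}\le C\ ,\qquad|F_\eta(t)|\le C\bt^{-d}\ ,
\]
where $C$ depends on $s$ and $t_0$ but not on $\eta$.
\end{lemma}

\pf Let $m=1+\E|g_\eta|^s$, which is finite. The recursion gives $\E|g_\eta|^{-s}\le Cm$. By (\ref{wb}) and Jensen's inequality,
\[
|F_\eta(t)|\le\E|\hw(tg_\eta)|\le C(m^{1/s}/t)^d\ .
\]
On the other hand $\E[g_\eta^s]=\Gamma(s)^{-1}\int_0^\infty t^{s-1}\Phi_\eta\,\dd t$. In both cases $|g_\eta|^s\le C\,\re g_\eta^s$, because either $g_\eta>0$, or $s<1$ and $\re g_\eta>0$. Therefore
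\[
m\le1+Ct_0^s+C\int_0^\infty t^{s-1}\min\big(\epsilon,(m^{1/s}/t)^d\big)^k\dd t
\le1+Ct_0^s+C\epsilon^{k-s/d}\,m\ ,
\]
with constants independent of $\epsilon$ and $t_0$. For $\epsilon$ small this bounds $m$.\epf

By Lemma~\ref{l_tight}, $F_\eta(t)\to0$ as $t\to\infty$ uniformly in $\eta\in(0,1]$, so Lemma~\ref{l_mom} applies to these values of $\eta$. We fix a sequence $\eta_n\downarrow0$ along which $g_{\eta_n}$ converges in law. We call the limit $g_0$, and define $F_0$ and $\Phi_0=F_0^k$ accordingly. Passing to the limit, we have for all real $\eta\in[0,1]$
\beq
\E[g_\eta^s]\le C_s\quad(|s|<kb)\ ,\qquad0\le F_\eta(t)\le C\bt^{-b}\ ,\qquad0\le1-\Phi_\eta(t)\le Ct^c\ .
\label{real}
\eeq
The last bound follows from $1-e^{-x}\le x^c$.

\section{Continuation to real energies}
\label{sec_cont}

\subsection{A functional equation}

Let $\cH=L^2((0,\infty),\dd t/t)$, with norm $\|\cdot\|$ and \emph{bilinear} pairing $(f,h)=\int fh\,\dd t/t$. The Mellin transform $\widetilde f(\xi)=\int f(t)t^{i\xi}\dd t/t$ is the Fourier transform in the variable $\ln t$. We define an operator $\B$ on $\cH$ by
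\beq
\widetilde{\B f}(\xi)=\kappa(\xi)\widetilde f(-\xi)\ ,\qquad
\kappa(\xi)=-\frac{\Gamma(1+i\xi)}{\Gamma(1-i\xi)}\,\E\,w^{-i\xi}\ .
\eeq
The function $\kappa$ is continuous, and $|\kappa(\xi)|\le C/(1+|\xi|)$ by (\ref{wb}). Plancherel's formula and the Cauchy-Schwarz inequality give
\beq
(\B f,h)=(f,\B h)\ ,\qquad\|\B f\|+\|\B f\|_\infty+\|t\partial_t\B f\|\le C\|f\|\ .
\label{Bb}
\eeq

Write $e_p(t)=e^{-pt}$ for $\re p>0$. The Mellin transform of $e_p-e_q$ is $\Gamma(i\xi)(p^{-i\xi}-q^{-i\xi})$, from which
\beq
\B(e_p-e_q)=\E[e_{w/p}-e_{w/q}]\ .
\label{Be}
\eeq
We average this identity over $p=1/g_\eta$ and $q=1/g_0$. The average converges in $\cH$, since $p$ stays in a compact subset of the right half-plane and $\|e_q-e_1\|\le\frac12|\ln q|$. We obtain
\beq
F_\eta-F_0=\B D_\eta\ ,\qquad\text{where}\quad D_\eta=\Phi_\eta-\Phi_0=e^{-\eta t}F_\eta^k-F_0^k\ .
\label{feq}
\eeq
By dominated convergence $\eta\mapsto D_\eta\in\cH$ is continuous for $\re\eta>0$. The bounds (\ref{real}) show in the same way that $\|D_{\eta_n}\|\to0$.

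\subsection{The linearized equation}

Let $V$ denote the function $kF_0^{k-1}$, as well as the multiplication by this function.

\begin{lemma}
\label{l_inv}
The operator $1-V\B$ has a bounded inverse on $\cH$.
\end{lemma}

\pf \textit{Step 1: reduction to the density of the range.} The function $\kappa$ is continuous and vanishes at infinity. It is thus a uniform limit of Mellin transforms of continuous functions $L$ with compact support in $(0,\infty)$. Consequently $V\B V$ is a norm limit of operators with kernels $V(t)L(ts)V(s)$. These are Hilbert-Schmidt, because $V(t)V(s)\le C\min(t,1/t)^b$ on the support of $L(ts)$. Hence $(V\B)^2$ is compact. It follows that $1-\theta V\B$ is a Fredholm operator for all $\theta\in[0,1]$, so that $1-V\B$ has index zero. It suffices to prove that its range is dense.

\textit{Step 2: a Markov operator.} Let $p_i$ be independent copies of $1/g_0$, and set $y_i=w_i/p_i$ and $p=y_1+\dots+y_k$. Then $p$ has the same law $\nu$ as the $p_i$. For a bounded measurable function $\phi$ define
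\[
f_\phi(t)=\E\big[\phi(p)\,tp\,e^{-tp}\big]\ ,\qquad
K\phi(p)=\E\Big[\sum_{i=1}^k\frac{y_i}p\,\phi(p_i)\,\Big|\,p\Big]\ .
\]
We have $\|f_\phi\|\le\frac12\E|\phi(p)|$, and $K$ is a Markov operator. Differentiating (\ref{Be}) with respect to $p$ and averaging gives $\B f_\phi=-\E[\phi(p_1)\,ty_1e^{-ty_1}]$. Multiplication by $kF_0^{k-1}$ then yields
\beq
(1-V\B)f_\phi=f_{(1+K)\phi}\ .
\label{inter}
\eeq

\textit{Step 3: an invariant measure.} Let $\chi(x)=x/(1+x)^2$ and $m(x)=\E\,\chi(w_1/(p_1x))$, so that $0<m\le1/4$. With $p'=y_2+\dots+y_{k+1}$, the exchangeability of the $y_i$ gives
\[
\E[m(p)K\phi(p)]=k\,\E\Big[\frac{y_1y_{k+1}\,\phi(p_1)}{(y_1+\dots+y_{k+1})^2}\Big]
=\E\Big[\frac{y_1p'\,\phi(p_1)}{(y_1+p')^2}\Big]=\E[m(p_1)\phi(p_1)]\ .
\]
In the last step we used that $p'$ has law $\nu$ and is independent of $(w_1,p_1)$. The finite measure $m\nu$ is thus invariant. By Jensen's inequality $K$ extends to a contraction of $L^2(m\nu)$.

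Suppose that $K\phi=-\phi$ in this space. Expanding the square and using the invariance, we find
\[
\E\Big[m(p)\sum_{i=1}^k\frac{y_i}p\,|\phi(p)+\phi(p_i)|^2\Big]=0\ .
\]
Since $k\ge2$, we get $\phi(p_1)=\phi(p_2)=-\phi(p)$ almost surely. As $p_1$ and $p_2$ are independent, $\phi$ is constant, and the constant is zero.

\textit{Step 4: conclusion.} Let $\phi$ be bounded and $\phi_n=\frac1n\sum_{j<n}(-K)^j\phi$. By Step 3 and von Neumann's ergodic theorem, $\phi_n\to0$ in $L^2(m\nu)$. The $\phi_n$ are uniformly bounded and $m>0$, so $\E|\phi_n(p)|\to0$ and $f_{\phi_n}\to0$. Moreover $\phi-\phi_n$ is the image by $1+K$ of a bounded function. By (\ref{inter}), $f_\phi$ lies in the closure of the range of $1-V\B$.

It remains to see that the $f_\phi$ are dense in $\cH$. If $(h,f_\phi)=0$ for all $\phi$, then the Laplace transform $\int h(t)e^{-tp}\dd t$ vanishes for $\nu$-almost every $p$. The measure $\nu$ has no atom, because $w$ has a density. The transform is analytic for $\re p>0$, so it vanishes identically and $h=0$.\epf

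The neutral direction mentioned in the introduction is $\phi=1$. It is an eigenvector of $V\B$ with eigenvalue $-1$, which is why it does not obstruct the inversion.

\subsection{Stability in a half-disc}

\begin{lemma}
\label{l_stab}
There is $r\in(0,1/2)$ such that, for $\eta$ and $\eta'$ in $\Omega=\{\re\eta>0,\ |\eta|<r\}$,
\beq
\|D_\eta\|\le C|\eta|^c\ ,\qquad|F_\eta(t)|\le C\bt^{-c}\ ,\qquad\|D_\eta-D_{\eta'}\|\le C|\eta-\eta'|^c\ .
\label{stab}
\eeq
\end{lemma}

\pf We allow $\eta'=0$, with $D_0=0$. From (\ref{feq}),
\[
(1-U\B)(D_\eta-D_{\eta'})=(e^{-\eta t}-e^{-\eta't})F_{\eta'}^k\ ,\qquad
U=e^{-\eta t}\sum_{j=0}^{k-1}F_\eta^jF_{\eta'}^{k-1-j}\ .
\]
We have $|e^{-\eta t}-e^{-\eta't}|\le2|\eta-\eta'|^ct^c$. Together with (\ref{real}) and (\ref{Bb}) this gives
\[
\|U-V\|_\infty\le C\big(\|D_\eta\|+\|D_{\eta'}\|+|\eta|^c\big)\ .
\]
By Lemma~\ref{l_inv} there is thus $\epsilon_0>0$ such that, whenever $\|D_\eta\|$, $\|D_{\eta'}\|$ and $|\eta|$ are at most $\epsilon_0$,
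\beq
\|D_\eta-D_{\eta'}\|\le C|\eta-\eta'|^c\,\|t^cF_{\eta'}^k\|\ .
\label{diff}
\eeq

Take first $\eta'=0$, for which the last norm is finite. If $r$ is small, then on $\Omega$ the inequality $\|D_\eta\|\le\epsilon_0$ implies $\|D_\eta\|\le C|\eta|^c\le\epsilon_0/2$. The subset of $\Omega$ where it holds is therefore open and closed. It contains $\eta_n$ for large $n$, hence it is all of $\Omega$. This proves the first bound.

It follows that $|F_\eta|\le F_0+Cr^c$ on $\Omega$. After decreasing $r$, the second case of Lemma~\ref{l_mom} applies and gives the second bound. Inserting it in (\ref{diff}) gives the third.\epf

In particular $\Phi_\eta\to\Phi_0$ pointwise as $\eta\downarrow0$. Thus $g_\eta$ converges in law to $g_0$ without passing to a subsequence.

By (\ref{Bb}) and (\ref{stab}), the map $\eta\mapsto F_\eta$ is uniformly continuous on $\Omega$ for the supremum norm. Also $\|t\partial_tF_\eta\|\le C$, since $\|t\partial_tF_0\|\le1/2$. An integration by parts and the Cauchy-Schwarz inequality give, for $L\ge1$,
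\[
\Big|\int_L^\infty e^{-\eta t}F_\eta^{k+1}\dd t\Big|\le C|\eta|^{-1}L^{-kc}\ .
\]
Hence $G$ is uniformly continuous on $\Omega$ away from $0$, and it extends continuously to $\overline\Omega\setminus\{0\}$. Of Theorem~\ref{th1}, only (\ref{frozen}) remains to be proved.

\section{Proofs for the band-center singularity}
\label{sec_exp}

We say that a function on $\Omega$, with values in $\cH$ or in $\mathbb C$, has an \emph{expansion of order} $\mu$ if it is a polynomial in $\eta$, with coefficients in the same space, plus $O(|\eta|^\mu)$. We shall use the Taylor remainders
\beq
\mathcal E_\nu(x)=e^{-x}-\sum_{0\le l<\nu}\frac{(-x)^l}{l!}\ ,\qquad
\mathcal E_\nu'=-\mathcal E_{\nu-1}\ ,\qquad
|\mathcal E_\nu(x)|\le C|x|^{\max(\nu,0)}\quad(\re x\ge0)\ .
\label{taylor}
\eeq
Here $\nu$ is any real number, and $\mathcal E_\nu(x)=e^{-x}$ for $\nu\le0$.

\subsection{Expansion of the cavity law}

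\begin{lemma}
\label{l_exp}
$D_\eta$ has an expansion of order $\mu$ in $\cH$ for every $\mu<kb$.
\end{lemma}

\pf This holds for $\mu=c$ by Lemma~\ref{l_stab}. Suppose that it holds for some $\mu\in[c,kb)$. Since $D_\eta\to0$, we can write $D_\eta=Q+O(|\eta|^\mu)$ with $Q=\sum_{1\le j<\mu}\eta^jQ_j$. Define
\beq
P=F_0+\B Q=\sum_{0\le j<\mu}\eta^jP_j\ ,\qquad R=F_\eta-P=\B(D_\eta-Q)\ .
\eeq
By (\ref{Bb}),
\beq
\|R\|+\|R\|_\infty+\|t\partial_tR\|\le C|\eta|^\mu\ .
\label{Rb}
\eeq

The decay of the coefficients $P_j$ can be read off from real values of $\eta$. For $0<\eta<r\bt^{-b/\mu}$, (\ref{real}) and (\ref{Rb}) give $|P(t)|\le C\bt^{-b}$. All norms on polynomials of a given degree are equivalent. After rescaling $\eta$ we obtain the first of the bounds
\beq
|P_j(t)|\le C\bt^{-b+jb/\mu}\ ,\qquad|P(t)|+|F_\eta(t)|\le C\big(\bt^{-b}+|\eta|^\mu\big)\quad(\eta\in\Omega)\ .
\label{Pb}
\eeq
The second follows from the first by Young's inequality and (\ref{Rb}).

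Consider now the error $S=e^{-\eta t}P^k-F_0^k-Q$. It satisfies
\beq
D_\eta-Q=S+e^{-\eta t}(F_\eta^k-P^k)\ .
\label{DS}
\eeq
As in the proof of Lemma~\ref{l_stab}, the last term is $UR$ for a function $U$ with $\|U-V\|_\infty\le C|\eta|^c$. Therefore
\beq
D_\eta-Q=(1-V\B)^{-1}S+O(|\eta|^{\mu+c})\ .
\label{boot}
\eeq
Write $P^k=\sum_{0\le j<k\mu}\eta^jh_j$. Then $h_0=F_0^k$ and $h_j\in\cH$ for $j\ge1$. Moreover $|h_j|\le C\bt^{-\sigma_j}$, where $\sigma_j=kb-jb/\mu$. The number $j+\sigma_j$ is affine in $j\in[0,k\mu]$, so it is at least $\min(kb,k\mu)$.

Let $0<\mu'<\min(kb,k\mu)$. Up to a polynomial in $\eta$ with coefficients in $\cH$, the function $S$ equals
\beq
\sum_j\eta^j\,\mathcal E_{\mu'-j}(\eta t)\,h_j\ .
\label{Sexp}
\eeq
A term with $j\ge\mu'$ has norm $O(|\eta|^j)$. A term with $j<\mu'$ is bounded by $C|\eta|^{\mu'}t^{\mu'-j}\bt^{-\sigma_j}$, and its norm is $O(|\eta|^{\mu'})$ since $0<\mu'-j<\sigma_j$. Hence $S$ has an expansion of order $\mu'$.

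As $k\mu\ge\mu+c$, (\ref{boot}) shows that $D_\eta$ has an expansion of every order less than $\min(kb,\mu+c)$. Finitely many such steps reach any order below $kb$.\epf

\subsection{Expansion of the averaged resolvent}

We now prove (\ref{frozen}). Its first term is
\[
G_*(\eta)=\E\,\frac1{\eta+\Sigma}=\int_0^\infty e^{-\eta t}F_0^{k+1}\dd t\ .
\]
Since $kb\ge2\gamma/3$, we can fix $\mu$ with $3\gamma/5<\mu<kb$. If $kb>1$ we also require $\mu>1$. Then $\mu>b$ and $2\mu-1>\beta$. We keep the notation of the proof of Lemma~\ref{l_exp}, for this value of $\mu$.

\subsubsection{The case $kb\le1$}

Here $c=b$, $Q=0$ and $P=F_0$. Let $\Delta=F_\eta^{k+1}-F_0^{k+1}$. From (\ref{stab}), (\ref{Rb}) and the inequality $|t\partial_tF_0(t)|\le CF_0(t/2)$ we get
\[
|\Delta|\le C|\eta|^\mu\bt^{-kb}\ ,\qquad|t\partial_t\Delta|\le C\bt^{-kb}\big(|t\partial_tR|+|\eta|^\mu\big)\ .
\]
We split the integral $G-G_*=\int e^{-\eta t}\Delta\,\dd t$ at $t=1/|\eta|$. The first part is $O(|\eta|^{2\mu-1})$, because $\mu<kb\le1$. After an integration by parts, the second is at most
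\[
\frac1{|\eta|}\Big(|\Delta(1/|\eta|)|+\int_{1/|\eta|}^\infty|t\partial_t\Delta|\,\frac{\dd t}t\Big)\le C|\eta|^{\mu+kb-1}\ ,
\]
by the Cauchy-Schwarz inequality. This proves (\ref{frozen}) with $\Pi=0$.

\subsubsection{The case $kb>1$}

Now $\beta>0$. We call a function \emph{regular} if it has an expansion of some order larger than $\beta$. We must show that $G-G_*$ is regular.

Set $T=|\eta|^{-\mu/b}\ge1/|\eta|$. As $\mu>b$, any term of size $O(T^{-\beta}\ln T)$ is regular. By (\ref{Pb}), $|P|+|F_\eta|\le C\bt^{-b}$ for $t\le T$, and $|F_\eta|\le C|\eta|^\mu$ for $t>T$.

\paragraph{Large values of $t$.} By (\ref{stab}),
\[
\int_T^\infty|F_\eta|^{k+1}\dd t\le C\int_0^\infty\min(|\eta|^\mu,t^{-c})^{k+1}\dd t\le C|\eta|^{\mu(k+1-1/c)}\ .
\]
The exponent equals $\beta\mu/b$ if $c=b$, and it is at least $5\mu/3>\gamma$ if $c=3/4$. In both cases this contribution to (\ref{GF}) is regular.

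\paragraph{The quadratic term.} For $t\le T$ we write
\[
F_\eta^{k+1}=P^{k+1}+(k+1)P^kR+O\big(|\eta|^{2\mu}\bt^{-(k-1)b}\big)\ .
\]
The integral of the last term over $(0,T)$ is $O((|\eta|^{2\mu}+T^{-\beta})\ln T)$, hence regular.

\paragraph{The main term.} Write $P^{k+1}=\sum_n\eta^nH_n$. Then $|H_n|\le C\bt^{-s_n}$, where $s_n=\gamma-nb/\mu$. Note that $|\eta|^nT^{1-s_n}=T^{-\beta}$.

If $s_n\le1$, then $\eta^n\int_0^Te^{-\eta t}H_n\dd t=O(T^{-\beta}\ln T)$. If $s_n>1$, we can extend the integral to infinity with an error $O(T^{-\beta})$. For $n=0$ this produces $G_*$. For $n\ge1$, (\ref{taylor}) shows that it produces a function with an expansion of every order less than
\[
n+s_n-1=\beta+n(1-b/\mu)\ .
\]
This number exceeds $\beta$, so the function is regular.

\paragraph{The linear term.} It remains to treat $\int_0^Te^{-\eta t}P^kR\,\dd t$. The bound (\ref{Rb}) is not sufficient when $b\ge1$, and we use the symmetry of $\B$. A dot denotes the derivative with respect to $\eta$ at fixed $t$. Define
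\beq
Z=\I(t\le T)\,te^{-\eta t}P^k-ke^{-\eta t}P^{k-1}\dot P+\dot Q=-\dot S-\I(t>T)\,te^{-\eta t}P^k\ .
\label{defZ}
\eeq
We claim that $\|Z\|\le C|\eta|^{\mu-1}$.

By (\ref{DS}), $S=O(|\eta|^\mu)$. The sum (\ref{Sexp}) with $\mu'=\mu$ is also $O(|\eta|^\mu)$, and it differs from $S$ by a polynomial of degree less than $\mu$. The two are therefore equal, and
\[
Z=-\sum_jj\eta^{j-1}\mathcal E_{\mu-j}(\eta t)h_j+\sum_jt\eta^j\big[\mathcal E_{\mu-j-1}(\eta t)-\I(t>T)e^{-\eta t}\big]h_j\ .
\]
The first sum has norm $O(|\eta|^{\mu-1})$, by the estimates that follow (\ref{Sexp}). In the second sum, a term with $j<\mu-1$ is bounded by $C|\eta|^{\mu-1}t^{\mu-j}\bt^{-\sigma_j}$, because $|\eta|T\ge1$. A term with $j\ge\mu-1$ vanishes for $t>T$. For $t\le T$ we have $|\eta|\bt^{b/\mu}\le2$, so such a term is bounded by
\[
Ct\bt^{-kb}\big(|\eta|\bt^{b/\mu}\big)^{\mu-1}\le C|\eta|^{\mu-1}\,t\bt^{\mu-1-kb}\ .
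\]
The functions of $t$ in these bounds belong to $\cH$, which proves the claim.

Now $\dot P=\B\dot Q$ and $R=\B(D_\eta-Q)$. By (\ref{Bb}), (\ref{DS}) and (\ref{Rb}),
\[
(\dot Q,R)=(\dot P,D_\eta-Q)=(\dot P,S)+(\dot P,ke^{-\eta t}P^{k-1}R)+O(|\eta|^{2\mu})\ .
\]
When we pair (\ref{defZ}) with $R$, the terms containing $P^{k-1}$ cancel, and we are left with
\[
\int_0^Te^{-\eta t}P^kR\,\dd t=-(\dot P,S)+O(|\eta|^{2\mu-1})\ .
\]
Up to a polynomial, $(\dot P,S)$ is the sum over $l\ge1$ and $j\ge0$ of the terms
\[
l\,\eta^{l+j-1}\int_0^\infty(e^{-\eta t}-1)P_lh_j\,\frac{\dd t}t\ .
\]
With $n=l+j\ge1$ we have $|P_lh_j|\le C\bt^{-s_n}$ and $s_n>0$. By (\ref{taylor}) each term has an expansion of every order less than $n-1+s_n$. It is thus regular.

We have shown that $G-G_*=\Pi+O(|\eta|^{\beta+\delta})$ for some $\delta>0$, where $\Pi$ can be taken of degree less than $\beta+\delta$. For real $\eta$ the left-hand side is real, and it tends to $0$ as $\eta\downarrow0$ by (\ref{real}) and dominated convergence. Hence $\Pi$ is real and $\Pi(0)=0$. This completes the proof of Theorem~\ref{th1}.

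\subsection{From the resolvent to the density of states}

By (\ref{rde}) and Lemma~\ref{l_tight}, $\rho(\{0\})=\lim_{\eta\downarrow0}\eta G(\eta)=0$. Theorem~\ref{th1} then shows that $\rho$ is absolutely continuous on $(-r,r)$. Its density is continuous for $E\ne0$ and satisfies
\beq
\rho(E)=\frac1\pi\,\E\,\frac\Sigma{E^2+\Sigma^2}+\frac1\pi\re\Pi(-iE)+O(|E|^{\beta+\delta})\ .
\label{lor}
\eeq
The second term is an even polynomial which vanishes at $0$.

The function $t^b\hw(t)$ is bounded and tends to $\ell_0\Gamma(b)/2$ at infinity (Appendix~\ref{app_w}). Since $F_0(t)=\E\,\hw(tg_0)$ and $\E[g_0^{-b}]<\infty$, dominated convergence gives
\[
t^\gamma\,\E\,e^{-t\Sigma}=\big(t^bF_0(t)\big)^{k+1}\to A\,\Gamma(\gamma)\qquad(t\to\infty)\ .
\]
Karamata's Tauberian theorem (Sec.~XIII.5 of~\cite{Feller}) states that $t^\gamma\E\,e^{-t\Sigma}\to L\in[0,\infty)$ as $t\to\infty$ implies $s^{-\gamma}\P[\Sigma\le s]\to L/\Gamma(\gamma+1)$ as $s\to0$. Therefore
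\beq
\P[\Sigma\le s]=\frac{A+o(1)}\gamma\,s^\gamma\qquad(s\to0)\ .
\label{small}
\eeq
Appendix~\ref{app_lor} computes the average in (\ref{lor}) under this condition, and the result is (\ref{main}). This proves Theorem~\ref{th2}.

\section{Proof for the strong disorder limit}
\label{sec_strong}

We now prove Theorem~\ref{th3}. In this limit the recursion becomes the cavity equation of a random matching problem~\cite{MP} with a penalty for unmatched vertices. The use of a first integral to compare its extremal solutions follows W\"astlund's treatment of the complete graph~\cite{Was}.

\subsection{Reduction to a matching problem}

We have $w=e^{-\xi/b}$, where $\xi$ is exponentially distributed with mean one. Take $\eta=e^{-\lambda/b}$. The variable $b\ln g_\eta$ lies in $[-\lambda-b\ln(k+1),\lambda]$. A sum of $k+1$ positive terms is within a factor $k+1$ of the largest one. By (\ref{rde}), any limit law of $b\ln g_\eta$ as $b\to0$ is thus a fixed point of the map
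\[
\M:\ \text{law of }X\ \longmapsto\ \text{law of }\min(\lambda,\xi_1-X_1,\dots,\xi_k-X_k)\ ,
\]
which acts on laws on $[-\lambda,\lambda]$.

For $X$ of law $\nu$ let $U_\nu(x)=\P[\xi-X>x]=\E\,e^{-\max(x+X,0)}$. The variable $\xi-X$ has no atom. Hence, along a sequence $b\to0$ with limit law $\nu$,
\beq
\int\frac{\eta^2\,\rho(\dd E)}{\eta^2+E^2}=\eta G(\eta)=\E\,\frac\eta{\eta+y_1+\dots+y_{k+1}}\to U_\nu(\lambda)^{k+1}\ .
\label{mono}
\eeq

The map $\M$ is weakly continuous and reverses the stochastic order. Starting from the Dirac mass at $\lambda$, its even iterates decrease to a law $\nu_+$ and its odd iterates increase to a law $\nu_-$. We have $\M\nu_\pm=\nu_\mp$, and every fixed point lies between $\nu_-$ and $\nu_+$.

For any law $\nu$, the function $U_\nu$ is Lipschitz and $U_\nu'(x)=\P[X\le-x]-U_\nu(x)$ almost everywhere. It follows that $u(x)=U_{\nu_+}(x)$ and $v(x)=U_{\nu_-}(-x)$ solve on $(-\lambda,\lambda)$ the system
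\beq
u'=1-u-v^k\ ,\qquad v'=-(1-v-u^k)\ ,\qquad u(-\lambda)=v(\lambda)=1\ .
\label{ode}
\eeq
Since $\partial_uI=(k+1)v'$ and $\partial_vI=-(k+1)u'$, the quantity $I(u,v)$ is conserved. Comparing its values at $x=\pm\lambda$ gives $U_{\nu_+}(\lambda)=U_{\nu_-}(\lambda)$. The number $z(\lambda)=U_\nu(\lambda)$ is therefore the same for all fixed points $\nu$, and (\ref{mono}) holds without passing to a subsequence.

A weak limit of fixed points with parameters $\lambda_n\to\lambda$ is a fixed point with parameter $\lambda$, so $z(\lambda)$ is continuous. Let $N=\rho([-\eta,\eta])$ and $\eta_\pm=\eta e^{\pm\epsilon/b}$. The first equality in (\ref{mono}) gives
\[
\eta_-G(\eta_-)-e^{-2\epsilon/b}\le N\le(1+e^{-2\epsilon/b})\,\eta_+G(\eta_+)\ .
\]
Letting $b\to0$ and then $\epsilon\to0$, we obtain $N\to z(\lambda)^{k+1}$.

\subsection{Explicit solution}

For a fixed point $\nu$, the functions $u(x)=U_\nu(x)$ and $v(x)=U_\nu(-x)$ solve (\ref{ode}), and $I(u,v)=1+z^{k+1}$. We have $z\ge e^{-2\lambda}$, and $\nu$ gives mass $z^k>0$ to the point $\lambda$. Hence $u'<0$ on $(-\lambda,\lambda)$, and $z<1$.

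It follows that $\partial_vI>0$ along the solution. Since $I$ is convex in $v\ge0$, $v$ is the largest real root of $I(u,v)=1+z^{k+1}$. Taking $u$ as the integration variable in $2\lambda=\int_{-\lambda}^\lambda\dd x$ gives (\ref{quad}).

To see that (\ref{quad}) has a unique solution it suffices to show that $z(\lambda)$ takes every value in $(0,1)$, for then half of the integral is its inverse function. We know that $z$ is continuous and tends to $1$ as $\lambda\to0$. The zeros of the vector field (\ref{ode}) in $[0,1]^2$ are the solutions of (\ref{KS}). At these points $I\le1$, by (\ref{Iless}) and because $I(1,0)=I(0,1)=1$. Thus, if $z\ge\epsilon$, then $|u'|+|v'|$ is bounded below by a constant $c_\epsilon>0$ independent of $\lambda$. As $u$ and $v$ are monotone with values in $[0,1]$, this forces $\lambda\le1/c_\epsilon$. Hence $z\to0$ as $\lambda\to\infty$, and Theorem~\ref{th3} is proved.

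\section{Conclusions}
\label{sec_concl}

Under assumption (H) we have determined the behavior of the density of states at the band center, for every degree $k+1\ge3$ and with no restriction on the strength of the disorder. The result has a simple interpretation. A vertex whose $k+1$ bonds are all of order $\sqrt{|E|}$ carries a Lorentzian resonance of width $|E|$, and for $\ell_0>0$ such vertices have a frequency of order $|E|^{(k+1)a/2}$. Equation~(\ref{lor}) shows that these resonances produce the whole leading singularity. The collective mechanism of the chain is absent, and the proof uses the branching of the tree to exclude it in Lemmas~\ref{l_tight} and~\ref{l_inv}.

Several questions are not settled here. Our argument gives no estimate of the radius $r$, and we have not shown that the limits $E\to0$ and $a\to0$ commute. Assumption (H) excludes discrete laws. In particular it excludes bond dilution, for which Lemma~\ref{l_tight} fails and $\rho$ has an atom at $0$.

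Finally, for amplitudes bounded away from $0$ we have obtained a Taylor expansion to all orders, but not its convergence. Let $w_-<w_+$ and $g_-\le g_+$ be the endpoints of the supports of $w$ and $g_0$. The recursion gives $g_\pm=1/(kw_\mp g_\mp)$, which forces $g_-=0$ and $g_+=\infty$. Arbitrarily narrow resonances thus occur even at weak disorder. This suggests that an essential singularity, of the same origin as the Lifshitz tails of~\cite{BS}, survives at the band center. We have not proved it.

\appendix

\section{Transforms of the law of the amplitudes}
\label{app_w}

Under (H) the variable $w$ has the density $q(s)=\frac12s^{b-1}\ell(\sqrt s)$, where $\ell$ is extended by $0$ beyond $1$. Therefore
\[
t^b\,\hw(t)=\frac12\int_0^\infty e^{-x}x^{b-1}\ell\big(\sqrt{x/t}\big)\,\dd x\ .
\]
This function is bounded, which is the first bound of (\ref{wb}). It tends to $\ell_0\Gamma(b)/2$ as $t\to\infty$.

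For the second bound we may assume $|\zeta|\ge1$. Since $c\le b$, the density $q$ is $s^{c-1}$ times a function of bounded variation. The integral of $q$ over $(0,1/|\zeta|)$ is thus $O(|\zeta|^{-c})$. Since $c<1$, the supremum and the variation of $q$ on $[1/|\zeta|,\infty)$ are $O(|\zeta|^{1-c})$. An integration by parts then bounds the integral of $e^{-\zeta s}q(s)$ over this half-line by $C|\zeta|^{-c}$.

The density of $\ln w$ is $\frac12e^{bx}\ell(e^{x/2})$. It has bounded variation on $\mathbb R$, which gives the third bound.

\section{Average of a Lorentzian of random width}
\label{app_lor}

Let $\Sigma>0$ satisfy (\ref{small}), so that $\P[\Sigma\le s]\le Cs^\gamma$ for all $s$. Let $n$ be the smallest non-negative integer with $2n\ge\beta$. For $E>0$,
\[
\frac\Sigma{E^2+\Sigma^2}=\sum_{j=0}^{n-1}\frac{(-E^2)^j}{\Sigma^{2j+1}}+\frac{(-1)^n}E\,\psi\Big(\frac\Sigma E\Big)\ ,\qquad
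\psi(x)=\frac{x^{1-2n}}{1+x^2}\ .
\]
In the sum $2j+1<\gamma$, so its terms have finite expectations and contribute to $\rho_{\rm reg}$. For the last term we use
\beq
\E\,\psi(\Sigma/E)=-\int_0^\infty\psi'(x)\,\P[\Sigma\le xE]\,\dd x\ ,\qquad|\psi'(x)|\le\frac{Cx^{-2n}}{1+x^2}\ .
\label{parts}
\eeq

Suppose first that $2n-2<\beta<2n$. Then $x^\gamma|\psi'(x)|$ is integrable, and dominated convergence gives
\[
E^{-\gamma}\,\E\,\psi(\Sigma/E)\to A\int_0^\infty\frac{x^{\beta+1-2n}}{1+x^2}\,\dd x=\frac{(-1)^{n+1}\pi A}{2\sin(\pi\beta/2)}\ .
\]
This yields the first line of (\ref{main}).

Suppose now that $\beta=2n$. Then $-\psi'(x)\sim\gamma x^{-\gamma-1}$ as $x\to\infty$. For fixed $\epsilon>0$, the regions $x<1/\epsilon$ and $x>\epsilon/E$ contribute $O(E^\gamma)$ to (\ref{parts}). In between, the integrand is $(A+\theta)E^\gamma/x$, where $\theta\to0$ uniformly as $\epsilon\to0$. Hence $\E\,\psi(\Sigma/E)=(A+o(1))E^\gamma\ln(1/E)$, which yields the second line of (\ref{main}).

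In both cases the monomials of $\re\Pi(-iE)$ of degree at least $\beta$ are absorbed in the error term of (\ref{main}), and the others contribute to $\rho_{\rm reg}$.

\begin{thebibliography}{99}
\bibitem{Dyson} F.~J. Dyson, Phys. Rev. {\bf 92}, 1331 (1953).
\bibitem{ER} T.~P. Eggarter and R.~Riedinger, Phys. Rev. B {\bf 18}, 569 (1978).
\bibitem{KV} M.~Kotowski and B.~Vir\'ag, Commun. Math. Phys. {\bf 352}, 905 (2017).
\bibitem{Gade} R.~Gade, Nucl. Phys. B {\bf 398}, 499 (1993).
\bibitem{MDH} O.~Motrunich, K.~Damle and D.~A. Huse, Phys. Rev. B {\bf 65}, 064206 (2002).
\bibitem{KN} F.~Klopp and S.~Nakamura, J. Math. Phys. {\bf 44}, 4975 (2003).
\bibitem{ACTA} R.~Abou-Chacra, D.~J. Thouless and P.~W. Anderson, J. Phys. C {\bf 6}, 1734 (1973).
\bibitem{BS} V.~Bapst and G.~Semerjian, \emph{Lifshitz tails on the Bethe lattice: a combinatorial approach}, arXiv:1104.5637 (2011).
\bibitem{AK} V.~Acosta and A.~Klein, J. Stat. Phys. {\bf 69}, 277 (1992).
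\bibitem{Klein} A.~Klein, Adv. Math. {\bf 133}, 163 (1998).
\bibitem{Kam} M.~Kaminaga, \emph{Strong-disorder expansion of the root-averaged density of states for the Anderson model on the Bethe lattice}, arXiv:2605.00478 (2026).
\bibitem{HL} O.~J. Heilmann and E.~H. Lieb, Commun. Math. Phys. {\bf 25}, 190 (1972).
\bibitem{BLS} C.~Bordenave, M.~Lelarge and J.~Salez, Ann. Probab. {\bf 39}, 1097 (2011).
\bibitem{CS} S.~Coste and J.~Salez, Ann. Probab. {\bf 49}, 2012 (2021).
\bibitem{BL} C.~Bordenave and M.~Lelarge, Random Struct. Alg. {\bf 37}, 332 (2010).
\bibitem{KaSi} R.~M. Karp and M.~Sipser, in \emph{Proc. 22nd IEEE Symposium on Foundations of Computer Science}, p.~364 (1981).
\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and its Applications}, Vol.~II, 2nd ed. (Wiley, 1971).
\bibitem{MP} M.~M\'ezard and G.~Parisi, J. Physique Lett. {\bf 46}, L771 (1985).
\bibitem{Was} J.~W\"astlund, \emph{Replica symmetry and combinatorial optimization}, arXiv:0908.1920 (2009); Ann. of Math. {\bf 175}, 1061 (2012).
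\end{thebibliography}

\end{document}
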